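# The Price of Injectivity in Change-of-Variable Priors under Jacobian Moment Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

A flexible way to learn a prior is to pass a standard Gaussian vector through a trainable map of $\mathbb R^d$. Normalizing flows (NFs) keep this map invertible, whereas non-injective change-of-variable (NCoV) models drop the requirement in order to gain expressiveness in high dimensions. This work quantifies the gain when the cost of a map is a moment of its Jacobian. For $d\ge4$ and $1\le p<\lfloor d/2\rfloor$, we identify the closure of the orientation-preserving NFs in the Gaussian Sobolev space $W^{1,p}$. Up to null sets, it consists of the maps whose Jacobian determinant is nonnegative and which are injective where it is positive. For $d\ge6$, it follows that every NCoV in $W^{1,2}$ is a mean-square limit of NFs whose expected squared Frobenius norm of the Jacobian is asymptotically larger by a factor of at most $(d-1)/(d-2)$. This factor is optimal. In the other direction, for every $d\ge3$ we construct a Lipschitz NCoV whose prior cannot be approached, even weakly, by NFs with a bounded Jacobian moment of any order $p>d-1$. The size of the flows and the conditioning of their inverses are unconstrained throughout.

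## 1 Introduction

Learning from a few examples requires a good prior. Meta-learning estimates this prior from related tasks, so its success depends on which priors the model can represent. A common model writes the task parameter as $f(Z)$, where $Z$ is Gaussian and $f$ is learned. When $f$ is invertible, the model is a normalizing flow (NF) [28], and its density has a closed form.

Zhang, Sadeghi and Giannakis [30] proposed to give up invertibility. Their non-injective change-of-variable (NCoV) models are maps of $\mathbb R^d$ that may fold the space onto itself. They proved a universality theorem, obtained better few-shot accuracy, and argued that the advantage over NFs matters most in high dimensions.

Universality alone cannot distinguish the two classes, because for $d\ge2$ diffeomorphisms are already dense among all maps in $L^p$ [7]. A comparison needs a budget. The size of the Jacobian is a natural one. It measures sensitivity to the latent variable, it enters every latent gradient step in [30], and it is known to limit what a generator can fit [21, 29]. The question is then how much larger the Jacobian must become when an NCoV is replaced by an NF.

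One might expect this cost to diverge as the accuracy improves. An invertible map that imitates a fold has to pass one part of the space through another, and it must do so ever more finely. We show that the outcome depends on how the order of the Jacobian moment compares with the dimension. There are three contributions.

- i) For $d\ge4$ and $1\le p<\lfloor d/2\rfloor$, we characterize the maps that orientation-preserving NFs can approximate in $L^p$ together with their Jacobians. Two volume constraints are necessary and sufficient, and no topological obstruction remains.
- ii) In the same range, every map in $W^{1,p}$ is an $L^p$ limit of NFs at the price of a factor $d/(d-p)$ in the $p$th moment of the spectral norm of the Jacobian. This factor is optimal for integer $p$. For the squared Frobenius norm and $d\ge6$, the optimal factor is $(d-1)/(d-2)$. For a fixed moment, the advantage of non-injectivity thus vanishes as $d$ grows.
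- iii) For $d\ge3$ and $p>d-1$, the price can be infinite, even if only the prior has to be matched. In particular, non-injectivity is a real advantage under a Lipschitz budget.

## 2 Problem setup

Let $\gamma$ be the standard Gaussian law on $\mathbb R^d$, and let $Z\sim\gamma$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. For $1\le p<\infty$, let $W^{1,p}$ be the Banach space of weakly differentiable maps $f:\mathbb R^d\to\mathbb R^d$ with

$$\|f\|_{1,p}^p:=\mathbb E|f(Z)|^p+\mathbb E\|J_f(Z)\|^p<\infty,$$

where $J_f$ is the Jacobian. Smooth compactly supported maps are dense in this space. Any of its members is called an *NCoV*, and its *prior* is the law $f_\#\gamma$ of $f(Z)$. This includes the Sylvester maps $z+A\sigma(Bz+c)$ of [30] with Lipschitz activation, and their compositions.

An *NF* is a $C^1$ diffeomorphism of $\mathbb R^d$. A *residual flow* [3] is a finite composition of maps $\mathrm{id}+u$, with $u$ smooth and $\operatorname{Lip}(u)<1$. Residual flows are orientation-preserving NFs. Our upper bounds use only residual flows, while our lower bounds hold for all NFs.

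We consider the costs

$$\mathcal E_p(f):=\mathbb E\|J_f(Z)\|^p,\qquad \mathcal E_F(f):=\mathbb E\|J_f(Z)\|_F^2 .$$

The cost of reproducing $f$ by NFs to arbitrary accuracy is

$$\mathcal E_p^{\rm inj}(f):=\inf\Big\{\liminf_n\mathcal E_p(g_n):\ g_n\text{ are NFs},\ \mathbb E|g_n(Z)-f(Z)|^p\to0\Big\}.\tag{1}$$

The cost $\mathcal E_F^{\rm inj}$ is defined likewise, with mean-square convergence. The convergence in (1) implies that the priors converge in the $p$-Wasserstein distance.

## 3 Replacing non-injective changes of variables by flows

We first identify the NCoVs that can be replaced at no cost, and then reduce a general NCoV to one of these. Proofs are in the Appendix.

### 3.1 Limits of normalizing flows

An orientation-preserving NF cannot reverse a volume element, and it cannot cover a region twice. The first theorem says that for low moments these are the only restrictions inherited by limits.

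**Theorem 3.1** (Sobolev closure of NFs). *Let $d\ge4$, $1\le p<\lfloor d/2\rfloor$ and $f\in W^{1,p}$. The following are equivalent.*

- *(a) $f$ is a $W^{1,p}$ limit of orientation-preserving NFs.*
- *(b) $f$ is a $W^{1,p}$ limit of residual flows.*
- *(c) $\det J_f\ge0$ almost everywhere (a.e.), and $f$ is injective on $\{\det J_f>0\}$ after a null set is removed.*

The proof balances two dimension counts. A $k$-dimensional set can be moved freely by diffeomorphisms when $2k+1<d$. Almost all of $\mathbb R^d$ can be squeezed onto such a set with bounded $p$th Jacobian moment when $p<k+1$. An integer $k$ meets both requirements exactly when $p<\lfloor d/2\rfloor$.

*Remark 3.2* (Singular maps are free). Condition (c) holds whenever $\det J_f=0$ a.e. Hence a Lipschitz generator that uses fewer than $d$ latent coordinates is a limit of flows together with its Jacobian, however its image intersects itself.

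*Remark 3.3* (Mode of convergence). The convergence need not be uniform, so the limit does not inherit topological degree. For example, a homeomorphism whose degree and Jacobian determinant have opposite signs [8] cannot be approximated by diffeomorphisms uniformly and in Sobolev norm at once. Theorem 3.1 makes no claim about that stronger mode.

### 3.2 The price of injectivity

By Remark 3.2, it suffices to remove one of the $d$ directions from the Jacobian at each point. In high dimensions this is inexpensive.

**Theorem 3.4** (Optimal price). *The following upper bounds are achieved by residual flows.*

*i) If $d\ge4$ and $1\le p<\lfloor d/2\rfloor$, then every $f\in W^{1,p}$ satisfies*

$$\mathcal E_p^{\rm inj}(f)\le\frac{d}{d-p}\,\mathcal E_p(f).\tag{2}$$

*For integer $p$, the factor cannot be lowered.*

*ii) If $d\ge6$, then every $f\in W^{1,2}$ satisfies*

$$\mathcal E_F^{\rm inj}(f)\le\frac{d-1}{d-2}\,\mathcal E_F(f),\tag{3}$$

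*and the factor cannot be lowered. The flows $g_n$ achieving (3) can also be chosen so that $\limsup_n\mathcal E_F(g_n-f)\le\mathcal E_F(f)/(d-2)$.*

*Remark 3.5* (Range of $p$). The range is optimal, except possibly for its endpoint. If $d\ge4$ and $p>\lfloor d/2\rfloor$, the single fold $f(z)=(|z_1|,z_2,\dots,z_d)$ has $\mathcal E_p^{\rm inj}(f)=\infty$. This is a consequence of the known linking obstruction [16, 17], whose short proof is recalled in Appendix B.

### 3.3 Consequences for learned priors

In meta-learning, the map is a means of specifying a prior. Let $\mathcal J$ be a real functional of the prior that is continuous under weak convergence. An example is the negative log-evidence of finitely many tasks with positive, bounded and continuous likelihoods. Theorem 3.4 immediately gives the following.

**Corollary 3.6** (Learning under a budget). *For $d\ge6$ and $\tau>0$,*

$$\inf\Big\{\mathcal J(g_\#\gamma):g\text{ a residual flow},\ \mathcal E_F(g)<\tfrac{d-1}{d-2}\,\tau\Big\}\le\inf\big\{\mathcal J(f_\#\gamma):f\in W^{1,2},\ \mathcal E_F(f)<\tau\big\}.$$

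*Remark 3.7* (Relation to the experiments of [30]). For the model in [30] with $d=463{,}365$, the budget increases by about two parts per million. This does not conflict with the reported advantage of NCoVs. Those experiments use small networks and a few latent gradient steps, and Corollary 3.6 addresses neither restriction.

Remark 3.5 does not separate the two classes of priors. The prior of the fold is also generated by a monotone $1$-Lipschitz map, which is a limit of NFs. A separation has to exclude every way of generating the prior, and the next theorem provides one.

**Theorem 3.8** (A prior that needs non-injectivity). *For every $d\ge3$, there is a Lipschitz map $f:\mathbb R^d\to\mathbb R^d$ with the following property. If $g_n$ are NFs and $(g_n)_\#\gamma\to f_\#\gamma$ weakly, then $\mathcal E_p(g_n)\to\infty$ for every $p>d-1$. In particular, $\operatorname{Lip}(g_n)\to\infty$.*

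This prior is singular. It is supported on a Cantor set of dimension $d-1/2$ together with countably many segments.

## 4 Conclusions and outlook

Under a Jacobian moment budget, the value of non-injectivity depends on the order of the moment. Below $\lfloor d/2\rfloor$, it saves at most a factor $d/(d-p)$. Above $d-1$, it can give access to priors that flows cannot approach at any finite cost.

Three questions remain open. First, we have not settled the endpoint $p=\lfloor d/2\rfloor$, nor the range $\lfloor d/2\rfloor<p\le d-1$ when only the prior must be matched. Second, the optimality of the factors in Theorem 3.4 concerns approximation of maps, and smaller factors might suffice for priors. Third, our flows can be very deep and nearly singular, and we do not show that their priors converge in total variation. Controlling these features would bring the comparison closer to trained models.

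## A Proof of Theorem 3.1

Set $k:=\lfloor d/2\rfloor-1$, so that

$$p<k+1\quad\text{and}\quad 2k+1<d.\tag{4}$$

In this appendix, $C$ denotes constants depending only on $d$ and $p$. Let $\mathcal C$ be the closure of the residual flows in $W^{1,p}$.

We work with semialgebraic sets and maps, and use these standard facts [5].

- Compositions, inverses, infima, pointwise limits of semialgebraic families, and pointwise derivatives are semialgebraic.
- A semialgebraic map on $\mathbb R^d$ is $C^1$ outside a closed null set. A semialgebraic function on $(0,1]$ is monotone near $0$.
- Dimension does not increase under semialgebraic maps or closure. The union of an $a$-dimensional semialgebraic family of $b$-dimensional sets has dimension at most $a+b$.
- Boundaries of semialgebraic sets are null, as are semialgebraic sets of less than full dimension.

Let $\mathcal S$ be the class of Lipschitz semialgebraic maps of $\mathbb R^d$. Let $\mathcal R$ consist of the finite compositions of maps $\mathrm{id}+u$ with $u\in\mathcal S$ and $\operatorname{Lip}(u)<1$.

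An $\ell$-Lipschitz semialgebraic map $v$ on a subset of $\mathbb R^d$ extends to a $\sqrt d\,\ell$-Lipschitz member of $\mathcal S$ by McShane's formula

$$\tilde v_i(x):=\inf_y\{v_i(y)+\ell|x-y|\}.\tag{5}$$

### A.1 Three preliminary lemmas

**Lemma A.1.** *$\mathcal R\subset\mathcal C$.*

*Proof.* Mollify every block. The resulting residual flows are uniformly Lipschitz and converge uniformly. Each block is bi-Lipschitz, so preimages of null sets are null. Hence, for a.e. input, every block is $C^1$ near the point at which it is evaluated. The Jacobians converge at such inputs by the chain rule, and dominated convergence applies. $\square$

**Lemma A.2** (Extending a motion). *Let $S\subset\mathbb R^d$ be semialgebraic, and let $h_t:S\to\mathbb R^d$, $t\in[0,1]$, be semialgebraic maps. Suppose that for some $c,M>0$ and all $s,t,z,z'$,*

$$|h_t(z)-h_t(z')|\ge c|z-z'|,\qquad \operatorname{Lip}(h_t-h_s)\le M|t-s|.\tag{6}$$

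*If $h_0$ extends to a member of $\mathcal R$, then so does $h_1$.*

*Proof.* Take an integer $n>\sqrt d\,M/c$. For $t=0,1/n,\dots,1-1/n$, the map $v=(h_{t+1/n}-h_t)\circ h_t^{-1}$ is $M/(cn)$-Lipschitz on $h_t(S)$. Its extension (5) has Lipschitz constant below $1$, and $h_{t+1/n}=(\mathrm{id}+\tilde v)\circ h_t$. $\square$

**Lemma A.3** (Convergence of Jacobians). *Let $g_\kappa\in W^{1,p}$, $0<\kappa\le1$, be jointly semialgebraic in $(z,\kappa)$. Suppose that a fixed $H\in L^p(\gamma)$ satisfies $|g_\kappa|+\|J_{g_\kappa}\|\le H$ a.e. for each $\kappa$. Then, as $\kappa\to0$, $g_\kappa$ converges in $W^{1,p}$ to its pointwise limit.*

*Proof.* Represent $J_{g_\kappa}$ by the pointwise Jacobian where it exists, and by zero elsewhere. For each $z$, the entries of $g_\kappa(z)$ and $J_{g_\kappa}(z)$ are semialgebraic in $\kappa$, so they have limits in $[-\infty,\infty]$. Dominated convergence gives $L^p$ convergence to these limits along every sequence $\kappa_n\to0$. The claim follows from the completeness of $W^{1,p}$. $\square$

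### A.2 Squeezing onto a skeleton

Consider the cubical grid of mesh $r\le1$, translated by an offset $a\in[0,r)^d$. Each chain of closed faces $\sigma_0\subset\dots\subset\sigma_d$, with $\dim\sigma_j=j$, determines a simplex whose vertices are the centers $c_j$ of the faces. These simplices triangulate $\mathbb R^d$. Write a point of such a simplex in barycentric coordinates as $z=\sum_j\beta_jc_j$, and set

$$\lambda(z):=\beta_0+\dots+\beta_k.$$

The function $\lambda$ is continuous. For fixed $z$ and a uniformly random offset, $\lambda(z)$ has the $\mathrm{Beta}(k+1,d-k)$ law. By (4),

$$\mathbb E_a\,\lambda(z)^{-p}\le C.\tag{7}$$

Given a compact set $E$, call a face *kept* if it has dimension at most $k$ or is disjoint from $E$. Subfaces of kept faces are kept, and only finitely many faces are not kept. The union $X$ of the kept faces is therefore closed and semialgebraic. For $\kappa>0$, define

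$$\Phi_\kappa(z):=\frac{\sum_jw_j\beta_jc_j}{\sum_jw_j\beta_j},\qquad w_j:=\begin{cases}1,&\sigma_j\text{ kept},\\ \kappa,&\text{otherwise}.\end{cases}\tag{8}$$

This map sends every simplex onto itself and has inverse $\Phi_{1/\kappa}$. It is the identity on cubes that miss $E$, and on each simplex it is smooth in $(z,\kappa)$. Lemma A.2, applied to the path from $\Phi_1=\mathrm{id}$ to $\Phi_\kappa$, gives $\Phi_\kappa\in\mathcal R$.

Let $\Phi_0$ be the pointwise limit as $\kappa\to0$. If $\lambda(z)>0$, then $\Phi_0(z)$ lies in the largest kept face of the chain, and hence in $X$. On each simplex,

$$J_{\Phi_\kappa}=\frac{\sum_jw_j(c_j-\Phi_\kappa)\nabla\beta_j^\top}{\sum_jw_j\beta_j}.$$

Here $|c_j-\Phi_\kappa|\le r\sqrt d$ and $|\nabla\beta_j|\le C/r$, while the denominator is at least $\lambda$. Thus the local Lipschitz constant satisfies

$$\operatorname{lip}\Phi_\kappa(z)\le C/\lambda(z),\qquad 0\le\kappa\le1.\tag{9}$$

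Call a semialgebraic map $P\in W^{1,p}$ *admissible* if $G\circ P\in\mathcal C$ for every $G\in\mathcal R$. The identity is admissible by Lemma A.1.

**Lemma A.4.** *Let $P$ be admissible. For a.e. offset, $P':=\Phi_0\circ P$ is admissible and takes values in $X$ a.e. Moreover, for every $F\in\mathcal S$,*

$$\mathbb E_a\|F\circ P'-F\circ P\|_{1,p}^p\le C\int_{\{\operatorname{dist}(P,E)\le r\sqrt d\}}\ell_r(P)^p\big(r^p+\|J_P\|^p\big)\,d\gamma,\tag{10}$$

*where $\ell_r(y)$ is the Lipschitz constant of $F$ on the ball of radius $2r\sqrt d$ about $y$.*

*Proof.* By (7) and Fubini's theorem, $(1+\|J_P\|)/\lambda(P)\in L^p(\gamma)$ for a.e. offset. Fix such an offset. Then $\lambda(P)>0$ a.e., so $P'\in X$ a.e.

For $G\in\mathcal S$, (9) bounds the Jacobian of $G\circ\Phi_\kappa\circ P$ by $C\operatorname{Lip}(G)\|J_P\|/\lambda(P)$. Its values are within $r\sqrt d\operatorname{Lip}(G)$ of those of $G\circ P$. Lemma A.3 therefore gives $G\circ\Phi_\kappa\circ P\to G\circ P'$ in $W^{1,p}$. If $G\in\mathcal R$, then $G\circ\Phi_\kappa\in\mathcal R$, so the limit belongs to $\mathcal C$. This proves admissibility.

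The difference in (10) vanishes outside the domain of integration, and so does its Jacobian a.e. Inside that domain, the difference is at most $r\sqrt d\,\ell_r(P)$, and its Jacobian has norm at most $C\ell_r(P)\|J_P\|/\lambda(P)$. Averaging with (7) proves (10). $\square$

### A.3 Repairing a flow

The next lemma is the main step. Its bound does not depend on how large the Jacobian of $G$ is.

**Lemma A.5.** *Let $F\in\mathcal S$, $G\in\mathcal R$ and $U:=\{F\ne G\}$. Then*

$$\operatorname{dist}(F,\mathcal C)^p\le C\int_U\|J_F\|^p\,d\gamma.$$

*Proof.* We may assume that $U$ is nonempty and bounded. To obtain boundedness, replace $F$ by $F+\phi_R(G-F)$, where $\phi_R(z)=\min\{1,(|z|/R-1)_+\}$. For $R\ge1$ these maps are uniformly Lipschitz. They differ from $G$ only on a bounded part of $U$, and they converge to $F$ in $W^{1,p}$ as $R\to\infty$.

*Step 1: squeezing near $U$.* Apply Lemma A.4 with $P=\mathrm{id}$ and $E=\overline U$. As $r\to0$, we have $\ell_r\to\|J_F\|$ a.e., and $\partial U$ is null. Given $\epsilon>0$, some mesh and offset therefore produce an admissible $P_1$ with

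$$\|F\circ P_1-F\|_{1,p}^p\le C\int_U\|J_F\|^pd\gamma+\epsilon.$$

It suffices to show that $F\circ P_1\in\mathcal C$.

Let $K$ be the union of the faces of dimension at most $k$ that meet $\overline U$. This set is compact. All other kept faces lie at distance at least $2\eta$ from $\overline U$, for some $\eta>0$. Put $Y:=\{z:\operatorname{dist}(z,\overline U)\ge\eta\}$.

*Step 2: a generic motion.* The map $u:=G^{-1}\circ F-\mathrm{id}$ belongs to $\mathcal S$ and vanishes outside $U$. For a matrix $A$ with $\|A\|<1/2$, define

$$h_t^A(z):=z+Az+tu(z),\qquad t\in[0,1].$$

The points of $Y$ that are hit by the moving skeleton form the set

$$E_A:=\{z\in Y:\ h_t^A(z)=h_t^A(z')\text{ for some }z'\in K\cap\overline U,\ t\in[0,1]\}.$$

Since $h_t^A=I+A$ on $Y$, the set $E_A$ is compact and semialgebraic, of dimension at most $k+1$. We claim that a.e. $A$ has two properties:

- (α) the lower bound in (6) holds for $h_t^A$ on $K$, with some $c>0$;
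- (β) $\gamma(P_1\in E_A)=0$.

For (α), let $\Gamma$ be the closure of the set of pairs

$$\Big(\frac{z-z'}{|z-z'|},\ t\,\frac{u(z)-u(z')}{|z-z'|}\Big),\qquad z\ne z'\in K,\ t\in[0,1].$$

It is compact and semialgebraic, of dimension at most $2k+1$. For $(e,w)\in\Gamma$, the matrices satisfying $e+Ae+w=0$ form an affine space of dimension $d^2-d$. By (4), the union of these spaces has dimension less than $d^2$. For $A$ outside the union, $|e+Ae+w|$ has a positive minimum on $\Gamma$, which proves (α).

For (β), fix $z\in Y$. The condition $z\in E_A$ requires $A(z-z')=z'-z+tu(z')$ for some $(z',t)$, and necessarily $z'\ne z$. Such matrices form a set of dimension at most $d^2-d+k+1<d^2$. Fubini's theorem, applied with the law of $P_1$, proves (β).

*Step 3: squeezing away from the collisions.* Fix $A$ with both properties, and put $F_A:=G\circ h_1^A\in\mathcal S$. Property (α) implies $E_A\cap K=\emptyset$.

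Apply Lemma A.4 again, now with $P=P_1$, $E=E_A$, the map $F_A$, and a mesh $s$ such that

$$s\sqrt d<\min\{\eta,\operatorname{dist}(K,E_A)\}.$$

Call the resulting admissible map $P_2$ and the kept set $X_2$. By (β), the right side of (10) tends to zero as $s\to0$.

The offsets for which a face of dimension at most $k$ meets $E_A$ form a set of dimension at most $2k+1<d$. We can therefore choose the offsets so that

$$X_2\cap E_A=\emptyset,\qquad F_A\circ P_2\to F_A\circ P_1\text{ in }W^{1,p}\text{ as }s\to0.\tag{11}$$

The second squeezing fixes $K$ and moves every point by less than $\eta$. Hence $P_2$ takes values a.e. in

$$S:=K\cup(Y\cap X_2).$$

We check the lower bound in (6) for $h_t^A$ on $S$. For two points of $K$, it is (α). For two points outside $\overline U$, it follows from $h_t^A=I+A$. In the remaining case, one point $z'$ is in $K\cap\overline U$ and the other point $z$ is in $Y\cap X_2$. Then $|z-z'|\ge\eta$, and the ratio

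$$|h_t^A(z)-h_t^A(z')|/|z-z'|$$

is continuous and positive by (11). Its lower limit as $|z|\to\infty$ is at least $1/2$, uniformly in $(z',t)$. Compactness gives a positive lower bound.

The other condition in (6) holds with any $M>\operatorname{Lip}(u)$, and $h_0^A\in\mathcal R$. Lemma A.2 thus supplies $G'\in\mathcal R$ that equals $h_1^A$ on $S$. Since $P_2$ is admissible,

$$F_A\circ P_2=G\circ G'\circ P_2\in\mathcal C,$$

where the equality holds a.e. By (11), $F_A\circ P_1\in\mathcal C$.

*Step 4: removing $A$.* By polar coordinates, there is a matrix $A_0$ with $\|A_0\|<1/2$ such that $\kappa A_0$ satisfies (α) and (β) for a.e. $\kappa\in(0,1)$. The maps $F_{\kappa A_0}$ are uniformly Lipschitz and converge pointwise to $F$. Lemma A.3 gives $F_{\kappa A_0}\circ P_1\to F\circ P_1$ in $W^{1,p}$. Hence $F\circ P_1\in\mathcal C$. $\square$

### A.4 Completing the proof

**Lemma A.6.** *Let $f$ be $C^1$ with compact support. Let $B$ be a Borel set such that $\det J_f\ge0$ on $B$ and $f$ is injective on $B\cap\{\det J_f>0\}$. Then*

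$$\operatorname{dist}(f,\mathcal C)^p\le C\int_{\mathbb R^d\setminus B}\|J_f\|^pd\gamma.$$

*Proof.* Fix $\epsilon\in(0,1)$. For a map $v$ on a set $D$, write $[v]_D:=\sup_D|v|+\operatorname{Lip}(v|_D)$.

*Step 1: affine pieces.* By Sard's theorem, the critical values of $f$ form a null set, and its preimage meets $\{\det J_f>0\}$ in a null set. We can therefore choose compact sets

$$B_0\subset B\cap\{\det J_f=0\},\qquad B_+\subset B\cap\{\det J_f>0\}$$

that have disjoint images and cover $B$ up to Gaussian measure $\epsilon$.

On some neighborhood of $B_+$, we have $|f(z)-f(z')|\ge c|z-z'|$ with $c>0$. Otherwise, a convergent sequence of violating pairs would contradict either injectivity on $B_+$ or invertibility of $J_f$ there.

Take a fine grid. Shrink each cube that meets $B_0\cup B_+$ about its center by the factor $1-\epsilon$, and let $D$ be the union of the shrunken cubes. Then $\gamma(B\setminus D)\le C\epsilon$. On each shrunken cube, let $T$ be the first-order Taylor map of $f$ at a point of $B_0\cup B_+$ in the original cube.

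As the mesh $r$ tends to zero, the Taylor errors are $o(r)$ in value and $o(1)$ in Jacobian. The cubes are at least $\epsilon r$ apart, so $[T-f]_D\to0$. Fix $r$ so small that the following hold: no cube meets both $B_0$ and $B_+$; we have $[T-f]_D<\min\{\epsilon,c\}$; and the images of the $B_+$ cubes are disjoint from those of the $B_0$ cubes. Then $T$ is injective on the union of the $B_+$ cubes.

On the $B_0$ cubes, $T$ is singular. Perturb these affine maps slightly so that their ranges are pairwise distinct hyperplanes. Cut each such cube along the preimages of the other cubes' hyperplanes. The resulting open convex pieces have pairwise disjoint images. Shrink them to compact polytopes, losing Gaussian measure at most $\epsilon$. Then perturb their affine maps to have positive determinant. If the perturbations are small enough, the images remain disjoint.

After renaming, $D$ is a disjoint union of compact convex polytopes $D_i$, and

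$$T(z)=b_i+M_i(z-a_i)\text{ on }D_i,\qquad a_i\in D_i,\quad\det M_i>0.$$

The images $T(D_i)$ are disjoint, $[T-f]_D<\epsilon$, and $\gamma(B\setminus D)\le C\epsilon$.

*Step 2: $T$ extends to some $G\in\mathcal R$.* The matrices of positive determinant form an open connected set, and so do the tuples of distinct points of $\mathbb R^d$. Choose polygonal paths in these sets from $I$ to each $M_i$, and from $(a_i)_i$ to $(b_i)_i$.

Move the pieces in three stages. First shrink each $D_i$ toward $a_i$ by a small factor $\delta$. Next follow $b_i(t)+\delta M_i(t)(z-a_i)$. Finally expand about $b_i$ to reach $T$. The images stay disjoint by convexity in the first and last stages, and by the smallness of $\delta$ in the second. Compactness gives (6), so Lemma A.2 applies.

*Step 3: conclusion.* Piecewise affine interpolation gives $\bar f\in\mathcal S$ with $[\bar f-f]_{\mathbb R^d}<\epsilon$. Extend $(T-\bar f)|_D$ by (5), and add the extension to $\bar f$. (If $D$ is empty, add zero and take $G=\mathrm{id}$.) The result is a map $F\in\mathcal S$ with $F=G$ on $D$ and $\|F-f\|_{1,p}\le C\epsilon$. Lemma A.5 yields

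$$\operatorname{dist}(f,\mathcal C)^p\le C\epsilon^p+C\int_{\mathbb R^d\setminus D}\|J_f\|^pd\gamma.$$

Let $\epsilon\to0$. $\square$

*Proof of Theorem 3.1.* Clearly (b) implies (a).

Assume (a), and pass to a subsequence of NFs $g_n$ that converges a.e. together with its Jacobians. Then $\det J_f\ge0$ a.e. For continuous compactly supported $\varphi\ge0$, Fatou's lemma and a change of variables give

$$\int\varphi(f)\det J_f\,dz\le\liminf_n\int\varphi(g_n)\det J_{g_n}\,dz=\int\varphi\,dy.$$

The area formula for Sobolev maps [15] provides a set $\Omega$ of full measure such that, for every Borel $\varphi\ge0$, the left side equals $\int\varphi N\,dy$. Here $N(y)$ counts the preimages of $y$ in $\Omega$. Hence $N\le1$ a.e. Applying the same formula to a Borel null set containing $\{N\ge2\}$ shows that its preimage meets $\{\det J_f>0\}$ in a null set. This proves (c).

Assume (c). We use the Lusin-type theorem for Sobolev maps [13, Section 6.6]: a map in the unweighted space $W^{1,p}(\mathbb R^d)$ can be approximated in norm by $C^1$ maps that agree with it, together with their Jacobians, outside sets of arbitrarily small measure.

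Combined with smooth cutoffs, this gives compactly supported $C^1$ maps $f_n\to f$ in $W^{1,p}$, and Borel sets $B_n$ with $\gamma(B_n)\to1$ on which $f_n=f$ and $J_{f_n}=J_f$. After a null set is removed, $(f_n,B_n)$ satisfies the hypotheses of Lemma A.6. Since $\int_{\mathbb R^d\setminus B_n}\|J_{f_n}\|^pd\gamma\to0$, we conclude that $f\in\mathcal C$, which is (b). $\square$

## B Proof of Theorem 3.4

### B.1 Upper bounds

By density and a diagonal argument, it suffices to treat smooth compactly supported $f$. By Vitali's covering theorem, countably many disjoint closed balls of radius at most $\rho\le1$ cover almost all of $\mathbb R^d$. On a ball with center $c$ and radius $r$, define

$$R(z):=c+r\,\frac{z-c}{|z-c|}.$$

With $x=(z-c)/r$, its Jacobian is

$$\Xi(x):=\frac1{|x|}\Big(I-\frac{xx^\top}{|x|^2}\Big).$$

For $x$ uniform on the unit ball and any matrix $M$, direct integration gives

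$$\mathbb E\|\Xi\|^p=\frac d{d-p},\qquad \mathbb E\,\Xi=I,\qquad \mathbb E\|M\Xi\|_F^2=\frac{d-1}{d-2}\|M\|_F^2.\tag{12}$$

On each ball, $R$ is a Sobolev map, since $p<d$, and it equals the identity on the boundary. Modifying the identity on one ball after another gives a Cauchy sequence in $W^{1,p}$ by (12). Thus $R\in W^{1,p}$.

Since $\det J_R=0$ a.e., Theorem 3.1 shows that $f\circ R$ is a $W^{1,p}$ limit of residual flows. As $\rho\to0$, $f\circ R\to f$ uniformly. Freezing $J_f$ and the Gaussian density at the center of each ball, and using their uniform continuity, we obtain

$$\mathcal E_p(f\circ R)\to\mathbb E\|J_f(Z)\Xi\|^p\le\frac d{d-p}\mathcal E_p(f),$$

where $\Xi$ is independent of $Z$. For $d\ge6$, the same argument applies with $p=2$. By (12), it gives

$$\mathcal E_F(f\circ R)\to\frac{d-1}{d-2}\mathcal E_F(f),\qquad \mathcal E_F(f\circ R-f)\to\frac{\mathcal E_F(f)}{d-2}.$$

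A diagonal sequence of flows proves all the upper bounds. $\square$

### B.2 Optimality

Let $p$ be an integer, and consider the repeated fold

$$f_m(z):=\big(\operatorname{dist}(z_1,\tfrac2m\mathbb Z),z_2,\dots,z_d\big).$$

Its Jacobian $O=\operatorname{diag}(\pm1,1,\dots,1)$ is constant on open strips. Hence $\mathcal E_p(f_m)=1$ and $\mathcal E_F(f_m)=d$.

Let $e_p(M)$ be the sum of the principal $p\times p$ minors of $M$, which is the $p$th elementary symmetric function of its eigenvalues. Every eigenvalue has modulus at most $\|M\|$, and one has modulus at most $|\det M|^{1/d}$. Separating the terms that contain this eigenvalue gives

$$e_p(M)\le\binom{d-1}p\|M\|^p+C|\det M|^{1/d}\|M\|^{p-1}.\tag{13}$$

The squared moduli of the eigenvalues sum to at most $\|M\|_F^2$. Applying $2ab\le a^2+b^2$ to the other $d-1$ eigenvalues therefore also gives

$$e_2(M)\le\frac{d-2}2\|M\|_F^2+C|\det M|^{1/d}\|M\|_F.\tag{14}$$

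Let NFs $g_n$ converge to $f_m$ in $L^p(\gamma)$, with $\mathcal E_p(g_n)\to\Lambda<\infty$. Fix $\Omega=(-L,L)^d$, and let $\Pi$ be the projection onto the thin box

$$\Omega_m:=[0,1/m]\times[-L,L]^{d-1}.$$

Then $h_n:=\Pi\circ g_n$ converges to $f_m$ in $L^p(\Omega)$. Neither norm of its Jacobian exceeds that of $J_{g_n}$. Its determinant vanishes a.e. where $g_n\notin\Omega_m$, so the injectivity of $g_n$ gives

$$\int_\Omega|\det J_{h_n}|\,dz\le\operatorname{vol}(\Omega_m).\tag{15}$$

Minors of order $p$ converge as distributions along a sequence that is bounded in $W^{1,p}(\Omega)$ and converges in $L^p(\Omega)$ [11, Chapter 8]. For $p=1$ this is immediate. Consequently, $e_p(OJ_{h_n})\to\binom dp$ as distributions on each strip within $\Omega$.

Apply (13) to $M=OJ_{h_n}$ and integrate against $\psi\,d\gamma$, where $0\le\psi\le1$ is smooth and compactly supported in these strips. Bound the last term using Hölder's inequality and (15). Letting $n\to\infty$ and then $\psi\uparrow1$ a.e. on $\Omega$, we get

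$$\binom dp\gamma(\Omega)\le\binom{d-1}p\Lambda+C\operatorname{vol}(\Omega_m)^{1/d}\Lambda^{1-1/p}.$$

Now let $m\to\infty$ and then $L\to\infty$. This yields

$$\liminf_m\mathcal E_p^{\rm inj}(f_m)\ge\binom dp\Big/\binom{d-1}p=\frac d{d-p}.$$

Using (14) in place of (13) gives $\liminf_m\mathcal E_F^{\rm inj}(f_m)\ge d(d-1)/(d-2)$. Both factors are therefore optimal. $\square$

### B.3 The obstruction in Remark 3.5

This is the argument of [16, 17]. Take two linked round spheres in $\{z_1>0\}$, of dimensions $\lfloor d/2\rfloor$ and $d-1-\lfloor d/2\rfloor$. Take also a translate of this pair in $\{z_1<0\}$.

Suppose that NFs converge to the fold in $L^p(\gamma)$ with bounded $\mathcal E_p$, where $p>\lfloor d/2\rfloor$. By Fubini's theorem and Fatou's lemma, after a suitable small translation, a subsequence converges in $L^p$ and has bounded Sobolev norm on all four spheres. Since $p$ exceeds their dimensions, Morrey's inequality makes this convergence uniform.

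Linking numbers are stable under such convergence. A diffeomorphism multiplies both linking numbers by the same sign, whereas the fold preserves one and reverses the other. This is a contradiction. $\square$

## C Proof of Theorem 3.8

Write $\mathscr H^{d-1}$ for the $(d-1)$-dimensional Hausdorff measure. The first lemma constructs the prior.

**Lemma C.1.** *For $d\ge3$, there is a Lipschitz map $f$ with compact range $\Sigma$ such that:*

- *i) $\Sigma$ is null and its complement is connected;*
- *ii) $f_\#\gamma\ge\nu$ for a nonzero measure $\nu$ that vanishes on every set of finite $\mathscr H^{d-1}$ measure.*

*Proof.* Put $\alpha=d-1/2$, $\beta=2^{-d/\alpha}<1/2$ and $a_j=2^{-j}+\beta^j$. Start from the level-$0$ cube $[-1,1]^d$. Divide each cube of level $j-1$ into $2^d$ equal subcubes, labeled by $\omega\in\{\pm1\}^d$. In each subcube, place a concentric level-$j$ cube of side $a_j$. The frame around it has width $\beta^j(1-2\beta)/(4\beta)$.

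On the subcube labeled $\omega$, let $f_j=\beta^j\omega\psi$. Here $\psi$ is $1$ on the level-$j$ cube and decreases linearly with the $\ell_\infty$ distance to $0$ across the frame. Set $f_j=0$ elsewhere.

The Jacobians of the $f_j$ are uniformly bounded and are supported on essentially disjoint sets. Thus $f:=\sum_{j\ge1}f_j$ is Lipschitz and compactly supported. It maps each frame into a segment. The points that lie in a cube of every level form a set $Q$, which is mapped into $\Delta^d$, where $\Delta=\{\sum_{j\ge1}\pm\beta^j\}$ is a null subset of the line.

Since $d\ge3$, the projection of $\Sigma$ onto every coordinate hyperplane is null. Hence $\Sigma$ is null. Moreover, for a.e. pair of points, the path that joins them by changing one coordinate at a time avoids $\Sigma$. The open set $\mathbb R^d\setminus\Sigma$ is therefore connected, proving i).

The set $Q$ has volume $1$, and its part in any level-$j$ cube has volume $2^{-jd}=\beta^{j\alpha}$. Points of $Q$ in different level-$j$ cubes have images at distance at least $2\beta^j(1-2\beta)/(1-\beta)$. Consequently, $\nu:=f_\#(\gamma|_Q)$ satisfies $\nu(S)\le C(\operatorname{diam}S)^\alpha$ for every Borel set $S$. Since $\alpha>d-1$, this proves ii). $\square$

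*Proof of Theorem 3.8.* Take $f$ from Lemma C.1. Suppose that for some $p>d-1$, a subsequence of the $g_n$ has bounded $\mathcal E_p$.

Tightness of the priors and Poincaré's inequality bound this subsequence in Sobolev norm on every ball. After passing to a further subsequence, $g_n\to g$ a.e., and $g_\#\gamma=f_\#\gamma$.

*Step 1: test functions of the inverses become constant.* For $\phi\in C_c^\infty(\mathbb R^d)$, put $u_n:=\phi\circ g_n^{-1}$. A change of variables and Hölder's inequality give, for every Borel set $V$,

$$\int_V|\nabla u_n|\,dy\le\int_{g_n^{-1}(V)}|\nabla\phi|\,\|J_{g_n}\|^{d-1}dz\le C_\phi\,\gamma\big(g_n^{-1}(V)\big)^{1-(d-1)/p},\tag{16}$$

with $C_\phi$ independent of $n$ and $V$. The $u_n$ are also uniformly bounded, so a subsequence converges in $L^1_{\rm loc}$.

If $V$ is compact and disjoint from $\Sigma$, the right side of (16) tends to zero by the weak convergence of the priors. The limit is therefore locally constant outside $\Sigma$. By Lemma C.1 i), it equals a single constant $c_\phi$ a.e.

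By a diagonal argument, we may assume that this convergence holds for every $\phi$ in a countable family that separates the points of $\mathbb R^d$.

*Step 2: images of spheres miss a set of positive mass.* Fix a center. By Fatou's lemma, for a.e. radius the corresponding open ball $B$ admits a subsequence of $g_n$ that is bounded in $W^{1,p}(\partial B)$. Since $p>d-1$, a further subsequence converges uniformly on $\partial B$ to some $g_B\in W^{1,p}(\partial B)$.

The compact set $g_B(\partial B)$ has finite $\mathscr H^{d-1}$ measure. To see this, cover $\partial B$ by $O(t^{1-d})$ caps $I$ of radius $t$ with bounded overlap. Morrey's inequality gives

$$\operatorname{diam}g_B(I)\le Ct^{1-(d-1)/p}\|\nabla g_B\|_{L^p(I)}.$$

By Hölder's inequality, $\sum_I(\operatorname{diam}g_B(I))^{d-1}$ stays bounded as $t\to0$.

Choose a countable base of such balls, and let $N$ be the union of the sets $g_B(\partial B)$. Lemma C.1 ii) gives $\nu(N)=0$. Since $g_\#\gamma\ge\nu$, the set

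$$\Omega:=\{z:\ g_n(z)\to g(z)\notin N\}$$

has positive Gaussian measure.

*Step 3: contradiction.* Let $z\in\Omega$, and let $B$ be a ball of the base that contains $z$. Choose an open ball $V$ centered at $g(z)$ whose closure misses $g_B(\partial B)$.

Along the subsequence chosen for $B$, eventually $g_n(z)\in V$ and $g_n(\partial B)\cap V=\emptyset$. The set $g_n^{-1}(V)$ is connected, contains $z$ and misses $\partial B$, so it lies in $B$. Hence $u_n(V)\subset\phi(B)$, and Step 1 gives

$$\inf_B\phi\le c_\phi\le\sup_B\phi.$$

Shrinking $B$ to $z$ yields $\phi(z)=c_\phi$ for every $\phi$ in the separating family. Thus $\Omega$ contains at most one point, which contradicts Step 2. $\square$

## D Additional related works and comparisons

**Expressiveness of flows.** Three affine coupling layers approximate compactly supported densities in Wasserstein distance when ill-conditioning is allowed [23]. Bi-Lipschitz flows approximate every density in $L^1$ when their constants may depend on the accuracy [19]. Conditioning that does not depend on the accuracy is available for smooth strongly log-concave targets with Gaussian padding [25]. Theorem 3.4 needs neither padding nor log-concavity, but it controls only moments of the forward Jacobian. The lower bounds in [21, 29] apply to injective and non-injective generators alike, so they do not separate the two. A separation under a different budget, namely depth with few parameters per layer, is proved in [23].

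**Limits of Sobolev homeomorphisms.** In the plane, closures of diffeomorphisms have been characterized through monotonicity and non-crossing conditions [12, 20]. The injectivity requirement in Theorem 3.1(c) is a form of the Ciarlet–Nečas condition [10]. The threshold $\lfloor d/2\rfloor$ appears in the linking arguments of [16, 17]. Below it, the works [8, 9, 18] construct particular homeomorphisms whose Jacobians have the wrong sign. Their use of spare dimensions is the closest precedent for Appendix A. For $1<p<d$, constraints on the determinant are known to disappear under weak convergence [24], but the approximating maps there need not be injective. We are not aware of an earlier characterization of the Sobolev closure of diffeomorphisms in dimensions $d\ge4$.

**Borrowed tools.** The map (8) is a version of the Federer–Fleming projection [14]. Projections onto skeleta, with averaging over grids, are standard in Sobolev approximation [4]. The dimension count in Lemma A.5 is classical general position. The radial map in Appendix B is familiar from cavitation [2], and the use of minors for the matching lower bound follows the proofs that $x/|x|$ minimizes energy [1, 26]. The construction in Lemma C.1 follows the pattern of Kaufman's singular map [22]. Controlling limits of homeomorphisms through the images of spheres, for $p>d-1$, comes from [6, 27].
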